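\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{obs}[lem]{Observation}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\uw}{\underline{w}}

\title{Tight Bounds for Deterministic Online Scheduling of Coflows with Precedence Constraints and Topology-Dependent Workloads in Identical Parallel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the total weighted completion time of precedence-constrained coflows on $m$ identical network cores when workloads are topology-dependent, meaning that no port load decreases along an arc of the precedence graph. For this class, Chen obtained offline approximation ratios of $O(R\chi)$ for flow-level scheduling and $O(Rm\chi)$ for coflow-level scheduling, where $\chi$ is the depth of the graph and $R$ is the largest weight divided by the smallest. We determine how far these bounds can be improved by online algorithms, which learn of a coflow only when it becomes ready. In terms of $m$ and $R$, the optimal deterministic competitive ratio is $\Theta(\sqrt R)$ at the flow level and $\Theta(m\sqrt R)$ at the coflow level. If weights also never increase along an arc, the two ratios are $\Theta(1)$ and $\Theta(m)$. The main result is the $\Omega(m\sqrt R)$ lower bound. It holds against deterministic online algorithms with unlimited computation, on out-forests with unit flows whose depth and number of ports grow rapidly with the parameters. The matching algorithms run in polynomial time and allow release times. For zero release times, we also show that Chen's own algorithms have ratios at most $4\sqrt R\chi+1$ and $4\sqrt R m\chi$, and that the order $\sqrt R\chi$ is exact on one core.
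\end{abstract}

\section{Introduction}\label{sec:intro}
A data-parallel application alternates between computation and communication. The transfers of one communication stage form a \emph{coflow}~\cite{CS12}, which is complete only when all of its flows are. Later stages consume the output of earlier ones, so the coflows are ordered by a directed acyclic graph (DAG). When a data center has $m$ parallel network cores, the scheduler must also decide where the data travels. It chooses one core per flow in \emph{flow-level} scheduling, and one core per coflow in \emph{coflow-level} scheduling.

Chen~\cite{Chen23} gave primal-dual algorithms for minimizing total weighted completion time in both models. His analysis assumes \emph{topology-dependent workload sizes} (TDWS): at every port, a coflow has at least the load of each of its predecessors. The ratios are $O(R\chi)$ and $O(Rm\chi)$, where $\chi$ counts the coflows on a longest path and $R$ is the largest weight divided by the smallest. The factor $R$ disappears under \emph{topology-dependent weights} (TDW), that is, when no coflow is heavier than a predecessor.

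Under both assumptions, Chen's ordering procedure never raises the dual variable of a precedence constraint. This suggests that the assumptions can stand in for knowledge of the DAG. We therefore ask how much of each factor $R$, $m$ and $\chi$ is needed by a scheduler that sees a coflow only when it is ready. The factor $\chi$ can be removed. The factor $R$ can be reduced to $\sqrt R$ and no further. For deterministic schedulers the factor $m$ cannot be reduced, and it multiplies the factor $\sqrt R$.

\begin{table}[!ht]
\caption{Theoretical Results}\label{tab:results}
\centering\small
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Model & TDWS & TDW & Offline~\cite{Chen23} & Online algorithm & Deterministic online lower bound\\ \hline\hline
flow-level & $\surd$ & $\surd$ & $O(\chi)$ & $800$ (Thm~\ref{thm:flow}) & $1$ (trivial)\\ \hline
flow-level & $\surd$ & & $O(R\chi)$ & $800\sqrt R$ (Thm~\ref{thm:flow}) & $\Omega(\sqrt R)$ (Thm~\ref{thm:flowlb})\\ \hline
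coflow-level & $\surd$ & $\surd$ & $O(m\chi)$ & $4m$ (Thm~\ref{thm:coflow}) & $\Omega(m)$ (Thm~\ref{thm:main})\\ \hline
coflow-level & $\surd$ & & $O(Rm\chi)$ & $4m\sqrt R$ (Thm~\ref{thm:coflow}) & $\Omega(m\sqrt R)$ (Thm~\ref{thm:main})\\ \hline
\end{tabular}
\end{table}

\subsection{Related Work}
For one core without precedence constraints, Qiu \textit{et al.}~\cite{QSZ15} found the first constant approximation ratio. Shafiee and Ghaderi~\cite{SG18} and Ahmadi \textit{et al.}~\cite{AKPY20} reached $5$ with release times, and Cherniavskii \textit{et al.}~\cite{Cher26} recently reached $3.17$.

For multi-stage jobs on $N$ servers, Tian \textit{et al.}~\cite{Tian18} obtained ratio $O(N)$. Shafiee and Ghaderi~\cite{SG21} obtained $O(\tilde\chi\log N/\log\log N)$, where $\tilde\chi$ bounds the number of coflows in a job. Using linear programming, Chen~\cite{Chen22} obtained $(6-\frac2m)\chi$ at the flow level and $(4m+1)\chi$ at the coflow level, without assuming TDWS or TDW. All of these algorithms know the DAG. Under TDWS, our online ratios are smaller than those of~\cite{Chen22} once $\chi$ exceeds a constant multiple of $\sqrt R$. For general DAGs, Guruswami \textit{et al.}~\cite{GRT26} showed that the related unique-machine precedence scheduling problem is NP-hard to approximate within any constant.

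Precedence constraints that are revealed online were studied by Azar and Epstein~\cite{AE02} for makespan and by Lassota \textit{et al.}~\cite{LLMS23} for weighted completion time. The latter observe that hiding a heavy job behind one of many light jobs forces ratio $\Omega(n)$ for $n$ jobs, and they turn to predictions. Our $\Omega(\sqrt R)$ bound is a rebalanced form of their example. We know of no earlier tight bounds for coflows in this model.

Several of our tools have precedents. Agrawal \textit{et al.}~\cite{ADPZ26} use an adversary that makes the last finished task of a layer the parent of the next layer. Im \textit{et al.}~\cite{IKKP15} prove lower bounds for online vector scheduling by reserving a dimension for each set of jobs that might share a machine. Under TDWS such a dimension is inherited by all descendants, and controlling this inheritance is the main task of our construction. Our grouping of intervals follows ideas from wavelength assignment~\cite{KR05}. Our rate rule is a fractional analogue of greedy min-sum set cover~\cite{FLT04}, analyzed with dual prices in the spirit of~\cite{GGKS19}. Chan \textit{et al.}~\cite{CLT05} used constant slack to avoid migration online on ordinary parallel machines.

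\subsection{Our Contributions}
All results concern instances that satisfy TDWS.
\begin{itemize}
\item Every deterministic online coflow-level algorithm has competitive ratio $\Omega(m\sqrt R)$, regardless of its running time. The instances are out-forests with unit flows, zero release times and weights in $\{1,R\}$. Their depth is $(2mR)^{O(m)}$ and their number of ports is far larger.
\item A deterministic polynomial-time online algorithm has ratio $4m\sqrt R$ at the coflow level, and $4m$ under TDW.
\item A deterministic polynomial-time online algorithm has ratio $800\sqrt R$ at the flow level, and $800$ under TDW. No online algorithm, even a randomized one, has ratio below $\sqrt R/16$ without TDW.
\item For zero release times, the algorithms of~\cite{Chen23} have ratios at most $4\sqrt R\chi+1$ and $4\sqrt R m\chi$. For $R\ge2$ and $\chi\ge3$, a one-core example forces them to ratio $\Omega(\sqrt R\chi)$.
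\end{itemize}
Table~\ref{tab:results} collects the online bounds. Apart from the last example, our lower bounds make no claim about offline algorithms.

\subsection{Organization}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:flow} treats flow-level scheduling. Sections~\ref{sec:coflow} and~\ref{sec:lb} give the upper and lower bounds for coflow-level scheduling, and the latter can be read directly after Section~\ref{sec:prelim}. Section~\ref{sec:pd} analyzes the primal-dual algorithm, and Section~\ref{sec:concl} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}
There are $m$ identical cores, each with $N$ input ports and $N$ output ports. Each of the $n$ coflows $k$ has a weight $w_k>0$, a release time $r_k\ge0$ and a nonzero matrix of nonnegative integer demands $d_{i,j,k}$ from input $i$ to output $j$. A flow uses a single core. At the coflow level, all flows of a coflow use the same core. Transmission is preemptive, and the rates at any port of any core sum to at most one. A coflow cannot start before it is released and its predecessors are complete. The objective is $\sum_k w_kC_k$, where $C_k$ is the completion time of coflow $k$. Table~\ref{tab:notation} lists further notation.

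\begin{table}[!ht]
\caption{Notation and Terminology}\label{tab:notation}
\centering
\begin{tabular}{||c|p{4.6in}||}
\hline
$L_{p,k}$ & The total demand of coflow $k$ at the input or output port $p$.\\ \hline
$d_k$ & The size of the largest flow of coflow $k$.\\ \hline
$k'\preceq k$ & Either $k'=k$, or the DAG has a path from $k'$ to $k$.\\ \hline
$\uw_k$ & The least weight $w_{k'}$ over all $k'\preceq k$.\\ \hline
$\hat R$ & The largest value of $w_k/\uw_k$.\\ \hline
$C_k^*$, $\OPT$ & The completion times and the cost of an optimal offline schedule, at the level under discussion.\\ \hline
$[q]$ & The set $\{1,\dots,q\}$.\\ \hline
\end{tabular}
\end{table}

We assume TDWS throughout: $L_{p,k'}\le L_{p,k}$ for all ports $p$ and all $k'\preceq k$. TDW means that $w_{k'}\ge w_k$ for all $k'\preceq k$. We have $\hat R\le R$ in general and $\hat R=1$ under TDW, so an upper bound in terms of $\hat R$ covers both cases.

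An \emph{online} algorithm learns of coflow $k$ at the first time $a_k$ at which $k$ is released and all of its predecessors are complete. It then learns the demands, the weight and the incoming arcs of $k$. Its competitive ratio is the worst-case ratio of its (expected) cost to $\OPT$.

The port capacities and the precedence constraints give the following bounds.
\begin{obs}\label{obs:opt}
\begin{enumerate}
\item For every port $p$ and time $t$, we have $\sum_{k:\,C_k^*\le t}L_{p,k}\le mt$.
\item For every path $k_1,\dots,k_q$ of the DAG, we have $r_{k_1}+d_{k_1}+\dots+d_{k_q}\le C^*_{k_q}$.
\end{enumerate}
\end{obs}

Our lower bounds only use flows from an input $p$ to the output with the same index. We call this pair of ports \emph{link} $p$. Each link of each core then acts as a separate machine of unit speed.

\section{Tight Bounds for the Flow-level Scheduling Problem}\label{sec:flow}
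Both of our online algorithms run the following \emph{rate process}, with parameters $b$ and $\delta$. Coflow $k$ enters an active set $A$ at time $a_k$. Whenever $A$ changes, we compute a basic optimal solution of
\begin{subequations}\label{lp}
\begin{align}
&\max && \sum_{k\in A}\uw_k x_k \tag{\ref{lp}}\\
&\text{s.t.} && \sum_{k\in A}L_{p,k}x_k\le b && \text{for all ports }p, \label{lp:port}\\
& && 0\le d_kx_k\le\delta && \text{for all }k\in A. \label{lp:cap}
\end{align}
\end{subequations}
Let $x_k(t)$ be the value in force at time $t$, with $x_k(t)=0$ when $k\notin A$. Coflow $k$ leaves $A$ at the first time $e_k$ with $\int_{a_k}^{e_k}x_k(t)\,dt=1$. We call $[a_k,e_k]$ its \emph{active interval} and write $\ell_k=e_k-a_k$.

At the flow level we set $b=m/40$ and $\delta=1/40$. The rates may change after a flow has been tied to a core, so we only simulate the rate process. A coflow sends no data while it is active, and Algorithm~\ref{alg} chooses its cores afterwards. The algorithm solves at most $2n$ linear programs, runs in polynomial time and does not need to know $R$.

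\begin{algorithm}
\caption{Online flow-level scheduling}\label{alg}
\begin{algorithmic}[1]
\STATE Simulate the rate process with $b=m/40$ and $\delta=1/40$.
\FOR{each coflow $k$, at time $e_k$, and each of its flows $(i,j,k)$ in turn}
\STATE Let $F$ consist of the flows assigned so far whose coflows $k'$ have $a_{k'}\ge a_k-\ell_k$.
\STATE Let $\mathit{load}(p,h)$ be the total size of the flows of $F$ at port $p$ of core $h$.
\STATE Assign $(i,j,k)$ to a core $h$ that minimizes $\mathit{load}(i,h)+\mathit{load}(j,h)$.
\ENDFOR
\STATE At all times, each core scans its unfinished flows in non-increasing order of $a_k$, with ties in a fixed order. It transmits at rate one each flow whose two ports are still free.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
An active coflow $k$ is \emph{throttled} at time $t$ if $d_kx_k(t)<\delta$. For $\rho>0$, let $X_k(\rho)$ be the measure of the set of times $t\ge\rho C_k^*$ at which some $k'\preceq k$ is throttled. The first lemma holds for all $b>0$ and $\delta\in(0,\infty]$.

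\begin{lem}\label{lem:price}
For every $\rho>0$, we have $\sum_k\uw_kX_k(\rho)\le\frac{m}{b\rho}\sum_k\uw_ke_k$.
\end{lem}
\begin{proof}
Fix a time $t$. Let $V(t)$ be the value of~(\ref{lp}), and let $\beta_p\ge0$ be the multipliers of~(\ref{lp:port}) in an optimal dual solution. Strong duality gives $b\sum_p\beta_p\le V(t)$. If $k'$ is throttled, its upper bound in~(\ref{lp:cap}) has multiplier zero, so dual feasibility gives $\sum_p\beta_pL_{p,k'}\ge\uw_{k'}$. For every $k$ with $k'\preceq k$, whether revealed or not, TDWS then gives
\[
\sum_p\beta_pL_{p,k}\ge\sum_p\beta_pL_{p,k'}\ge\uw_{k'}\ge\uw_k .
\]
Sum this over the coflows $k$ for which $t$ is counted in $X_k(\rho)$. They all have $C_k^*\le t/\rho$. By Observation~\ref{obs:opt}(1), the sum of their values $\uw_k$ is at most $\frac{mt}{\rho}\sum_p\beta_p\le\frac{m}{b\rho}\,tV(t)$. Integrating over $t$ proves the lemma, because
\[
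\int_0^\infty tV(t)\,dt=\sum_k\uw_k\int_{a_k}^{e_k}t\,x_k(t)\,dt\le\sum_k\uw_ke_k. \qedhere
\]
\end{proof}

\begin{lem}\label{lem:balance}
Fix a time interval $J$, a port $p$ and a core $h$. The flows that Algorithm~\ref{alg} assigns to port $p$ of core $h$, and whose coflows have active intervals inside $J$, have total size at most $|J|/4$.
\end{lem}
\begin{proof}
Consider the assignment of a flow $(i,j,k)$. The flows of $F$ have active intervals inside $[a_k-\ell_k,e_k]$. By~(\ref{lp:port}), they have total size at most $2\ell_km/40$ at each port. The chosen core therefore has $\mathit{load}(i,h)+\mathit{load}(j,h)\le\ell_k/10$. By~(\ref{lp:cap}), the new flow has size at most $\ell_k/40$. Thus the new flow and the flows of $F$ put at most $\ell_k/8$ on either of its ports on that core.

Now take the flows in the statement. Let $k_1$ be the coflow of the one assigned last, and delete all those whose coflows were revealed at time $a_{k_1}-\ell_{k_1}$ or later. The deleted size is at most $\ell_{k_1}/8$. Repeat until nothing is left, obtaining $k_1,\dots,k_q$. Since $a_{k_{s+1}}<a_{k_s}-\ell_{k_s}$, we have $\ell_{k_1}+\dots+\ell_{k_{q-1}}\le|J|$. Also $\ell_{k_q}\le|J|$. Hence the total size is at most $2|J|/8$.
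\end{proof}

\begin{lem}\label{lem:finish}
Algorithm~\ref{alg} completes every coflow $k$ by time $a_k+2\ell_k$.
\end{lem}
\begin{proof}
Suppose that a flow $f=(i,j,k)$ on core $h$ is unfinished at time $e_k+\ell_k$. At every moment of $[e_k,e_k+\ell_k]$, port $i$ or port $j$ of core $h$ carries $f$ or a flow scanned before $f$. All these flows have active intervals inside $[a_k,a_k+2\ell_k]$. Their total size exceeds $\ell_k$, because $f$ is unfinished. Lemma~\ref{lem:balance}, applied to the two ports, bounds it by $\ell_k$, a contradiction.
\end{proof}

\begin{thm}\label{thm:flow}
Under TDWS, Algorithm~\ref{alg} is $800\sqrt{\hat R}$-competitive for flow-level scheduling with release times.
\end{thm}
\begin{proof}
Fix $k$. Going back from $k$, choose a path $k_1,\dots,k_q=k$ with $a_{k_1}=r_{k_1}$ and $a_{k_{s+1}}=C_{k_s}$. Lemma~\ref{lem:finish} gives $C_k\le r_{k_1}+2\sum_s\ell_{k_s}$. Coflow $k_s$ is active and not throttled for at most $40d_{k_s}$ time. The active intervals on the path are disjoint, so their throttled parts have total length at most $\rho C_k^*+X_k(\rho)$. By Observation~\ref{obs:opt}(2),
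\begin{equation}\label{eq:flow}
C_k\le(80+2\rho)C_k^*+2X_k(\rho)\qquad\text{for every }\rho>0.
\end{equation}
Let $S=\sum_k\uw_kC_k$. Sum~(\ref{eq:flow}) with the weights $\uw_k$ and $\rho=160$. Since $e_k\le C_k$, Lemma~\ref{lem:price} gives $S\le400\,\OPT+S/2$, so $S\le800\,\OPT$. Now sum~(\ref{eq:flow}) with the weights $w_k\le\hat R\uw_k$ and $\rho=160\sqrt{\hat R}$:
\[
\sum_kw_kC_k\le(80+2\rho)\OPT+\frac{80\hat R}{\rho}S\le\bigl(80+720\sqrt{\hat R}\bigr)\OPT. \qedhere
\]
\end{proof}

\begin{thm}\label{thm:flowlb}
For all $m\ge1$ and $R\ge1$, every randomized online algorithm has competitive ratio at least $\sqrt R/16$ on TDWS instances with weights in $\{1,R\}$. This holds at both levels, against an oblivious adversary.
\end{thm}
\begin{proof}
Let $c=\lceil\sqrt R\rceil$. Every coflow is one unit flow on the same link, released at time zero. There are $mc$ roots of weight $1$. One root, chosen uniformly at random, has $m$ children of weight $R$.

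Fix the random choices of the algorithm. Until the chosen root completes, the algorithm behaves as on the instance without children. There the $q$-th root completes no earlier than time $q/m$. So the chosen root has expected completion time at least $c/2$, and the expected cost is at least $mRc/2$. An offline schedule sends $m$ roots including the chosen one, then the children, then the other roots. Its cost is at most $2mR+mc(c+1)\le8mR$.
\end{proof}

\section{Online Algorithm for the Coflow-level Scheduling Problem}\label{sec:coflow}
At the coflow level we run the rate process with $b=1$ and $\delta=\infty$. We send each flow $(i,j,k)$ on the first core at rate $d_{i,j,k}x_k(t)$. This is feasible by~(\ref{lp:port}), and $C_k=e_k$.

\begin{thm}\label{thm:coflow}
Under TDWS, this algorithm is $4m\sqrt{\hat R}$-competitive for coflow-level scheduling with release times.
\end{thm}
\begin{proof}
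Let $C_k^*\le t<C_k$. Every $k'\preceq k$ is released by time $t$, so a minimal unfinished one is active. It is throttled because $\delta=\infty$. Hence $C_k\le\rho C_k^*+X_k(\rho)$ for all $\rho\ge1$. Let $S=\sum_k\uw_kC_k$. With $\rho=2m$, Lemma~\ref{lem:price} gives $S\le2m\,\OPT+S/2$, so $S\le4m\,\OPT$. With $\rho=2m\sqrt{\hat R}$, it gives
\[
\sum_kw_kC_k\le\rho\,\OPT+\frac{\hat Rm}{\rho}S\le4m\sqrt{\hat R}\,\OPT. \qedhere
\]
\end{proof}

This algorithm lets flows share a port. If each port must carry one flow at a time, we can run Algorithm~\ref{alg} on a single core instead. Its ratio is at most $800m\sqrt{\hat R}$, since an $m$-core schedule slowed down by a factor $m$ fits on one core. The offline schedules in our lower bounds never share a port, so the asymptotic results hold under either convention.

\section{Lower Bound for the Coflow-level Scheduling Problem}\label{sec:lb}
The algorithm of Section~\ref{sec:coflow} leaves $m-1$ cores idle. We now show that no deterministic online algorithm improves on its guarantee by more than a constant factor.

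The adversary would like the coflows that the algorithm puts on one core to share a link. It must fix the demands before the cores are chosen, so it provides links for every possible behavior of the algorithm. By TDWS, a link that predicts wrongly may be inherited by many descendants, and it then burdens the offline schedule too. We limit this burden in three ways. A link stops predicting after its first error. The coflows come in $m$ groups of very different widths, which lets the offline schedule average the inherited load over the cores. Finally, the heavy coflows are hidden in a thin part of the instance on which no link is concentrated.

\subsection{Construction}
Fix $m\ge1$ and $R\ge1$. Let $c=\lfloor\sqrt R\rfloor+1$, so that $c\ge2$ and $\sqrt R\le c\le2\sqrt R$. For $s\in[m]$, define in this order
\[
\Gamma=200m^2c,\qquad D_s=100m\,\Gamma^{m-s},\qquad Z=4m^2cD_1+1,\qquad W_s=m\,c^Z\,\Gamma^{s-1}.
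\]
The product $M=W_sD_s$ does not depend on $s$. Put
\[
T=mM/2=50m^2W_m,\qquad B=M/m=100W_m .
\]
Note that $\sum_sW_s\le2W_m\le T/25$.

\paragraph{Threads.}
Group $s\in[m]$ is a set $U_s$ of $W_s$ \emph{threads}. A thread $u\in U_s$ has a pair of coflows $(u,l,0)$ and $(u,l,1)$ at each level $l\in[D_s]$, so there are $2T$ pairs in all. One coflow of each pair will be its \emph{key} and the other its \emph{leaf}. The only arcs go from the key at level $l$ to the two coflows at level $l+1$ of the same thread. All release times are zero.

Each thread has a label in $[c]^Z$, and within a group all labels occur equally often. For a coordinate $z\in[Z]$ and a value $v\in[c]$, let $U_s(z,v)$ be the set of the $W_s/c$ threads of group $s$ whose label has value $v$ at coordinate $z$. For a set $Y$ of threads, define
\[
\mu_{z,v}(Y)=\sum_{s=1}^m\frac{|Y\cap U_s(z,v)|}{|U_s(z,v)|}.
\]

\paragraph{Transcripts.}
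A \emph{transcript} is a sequence of $T$ triples $(u,y,h)$, where $u$ is a thread, $y\in\{0,1\}$ and $h$ is a core, in which each thread of group $s$ occurs at most $D_s$ times. Its positions $t\in[T]$ are called \emph{steps}. If step $t$ holds $(u,y,h)$ and is the $l$-th occurrence of $u$, we say that it \emph{names} the coflow $(u,l,y)$. It predicts that this coflow is the $t$-th leaf to complete and that it runs on core $h$. Let $t^-$ be the previous step of the same thread, or $0$ if $l=1$.

We next define pieces and lanes for an arbitrary transcript. They depend only on the transcript and not on any algorithm.

\paragraph{Pieces.}
Let $\eta_{s,q}$ be the position of the $(qW_s)$-th step of group $s$, if there is one, and let $\eta_{s,q}=0$ for $q\le0$. For $q\ge1$, the $W_s$ steps of group $s$ in $(\eta_{s,q-1},\eta_{s,q}]$ form an \emph{epoch}. Its \emph{span} is the integer interval $[\eta_{s,q-5},\eta_{s,q})$, and its \emph{end} is $\eta_{s,q}$. A step $t$ of this epoch is \emph{slow} if $t^-<\eta_{s,q-5}$.

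For each epoch and each core, list in order the steps of the epoch that have this core and are not slow. Cut the list into \emph{pieces} of $W_s/m$ steps, the last of which may be shorter. A piece has the span and the end of its epoch, and it \emph{covers} the integers in that span. The following facts are immediate.

\begin{obs}\label{obs:pieces}
\begin{enumerate}
\item An epoch has at most $2m$ pieces.
\item An integer lies in the spans of at most five epochs of each group.
\item If step $t$ belongs to a piece, then the piece covers all of $[t^-,t)$.
\item The pieces with end at most $x$ are determined by the first $x$ triples.
\end{enumerate}
\end{obs}

A piece with thread set $Y$ \emph{flags} the coordinate $z$ if $\mu_{z,v}(Y)>2/m$ for some $v$. For each flagged coordinate $z$, let $t_z$ be the least end of a piece that flags it. Let $\mathcal P_z$ be the nonempty set of pieces that flag $z$ and cover $t_z-1$, and let $s_z$ be the largest group represented in $\mathcal P_z$. After making these definitions, we discard
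\begin{enumerate}
\item[(a)] for each flagged $z$, the pieces of $\mathcal P_z$ from groups below $s_z$, and
\item[(b)] every piece that covers a positive multiple of $B$.
\end{enumerate}
The span of each remaining piece lies in one \emph{block} $[jB,(j+1)B)$.

\paragraph{Lanes.}
For each block and each core, consider the remaining pieces of that block and core. Choose an inclusion-minimal subfamily that covers the same integers, call it a \emph{track}, remove it, and repeat. The first $m$ tracks form a \emph{lane}, the next $m$ tracks form another lane, and so on. The last lane may have fewer tracks. A lane contains the steps of its pieces and covers the integers that they cover.

\paragraph{The adversary.}
The network has one link $(\tau,\lambda)$ for every transcript $\tau$ and every lane $\lambda$ of $\tau$. It also has one private link for every thread. Thus the set of links depends only on $m$ and $R$.

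Fix a deterministic online algorithm, which we may assume completes every coflow in finite time. We treat simultaneous completions in a fixed order. When the first coflow $(u,l,y)$ of a pair completes, on core $h$, the adversary declares it the leaf and records $(u,y,h)$. The first $T$ records form a transcript $\tau^*$. After that the recording stops, and $(u,l,0)$ becomes the key of every undecided pair.

A coflow is a \emph{member} of link $(\tau,\lambda)$ if it is named by a step $t$ of $\lambda$ such that $\tau$ and $\tau^*$ agree on their first $t^-$ triples. A coflow has a unit flow on the private link of its thread, and a unit flow on every link of which it or an ancestor is a member. It has no other flows. Hence TDWS holds.

The demands are determined in time. Indeed, for a coflow at level $l$ of thread $u$, the agreement condition says that $\tau$ and $\tau^*$ agree up to and including the $(l-1)$-th occurrence of $u$. It is vacuous for $l=1$. For $l>1$, when the coflow is revealed, either that occurrence has been recorded, or the recording has stopped without it and the condition fails.

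When the recording stops, the adversary picks a coordinate $z^*$ that no piece of $\tau^*$ flags, discarded or not. Lemma~\ref{lem:flag} shows that one exists. \emph{Class} $v$ consists of the threads with value $v$ at coordinate $z^*$. A pair at level $l$ of thread $u$ is \emph{hidden} if $u$ occurs fewer than $l-1$ times in $\tau^*$. Such a pair has not yet been revealed. There are at least $2T-T-\sum_sW_s\ge T/2$ hidden pairs, so some class $v^*$ has at least $T/(2c)$ of them. The keys of the hidden pairs of class $v^*$ are \emph{heavy} and get weight $R$. Every other coflow has weight $1$.

This defines a fixed instance. Since the algorithm is deterministic, its run on that instance is the run just described.

\subsection{Analysis}
The first three lemmas hold for every transcript.

\begin{lem}\label{lem:flag}
Each piece flags at most $mc$ coordinates, and some coordinate is flagged by no piece.
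\end{lem}
\begin{proof}
Let $Y\subseteq U_s$ be the thread set of a piece, and give $U_s$ the uniform probability measure. Then $\|\mathbf 1_Y\|^2\le1/m$. For each coordinate $z$ flagged by the piece, choose a value $v$ with $\mu_{z,v}(Y)>2/m$ and put $\phi_z=\mathbf 1_{U_s(z,v)}-1/c$. The coordinates of a uniform label are independent, so these functions are orthogonal. Moreover,
\[
0<\|\phi_z\|^2\le\frac1c,\qquad \langle\mathbf 1_Y,\phi_z\rangle>\frac2{mc}-\frac1{mc}=\frac1{mc}.
\]
If the piece flags $f$ coordinates, Bessel's inequality gives $f\cdot c/(mc)^2\le1/m$, so $f\le mc$.

Group $s$ has at most $D_s$ epochs. Hence there are at most $2m\sum_sD_s\le4mD_1$ pieces, and together they flag at most $4m^2cD_1<Z$ coordinates.
\end{proof}

\begin{lem}\label{lem:lanes}
The lanes contain at least $T/2$ steps in total, and each lane contains at most $B$ steps. Every integer is covered by at most $11m$ lanes.
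\end{lem}
\begin{proof}
Let $T_s$ be the number of steps of group $s$. A step can miss the lanes in four ways.
\begin{itemize}
\item It lies in no epoch. There are at most $\sum_sW_s\le T/25$ such steps.
\item It is slow. For a slow step $t$ of group $s$, the interval $(t^-,t]$ contains four whole epochs, and thus at least $4W_s$ steps of the group. These intervals are disjoint for a fixed thread. So each thread has at most $T_s/(4W_s)$ slow steps, and there are at most $T/4$ in all.
\item It is discarded by rule (a). By Observation~\ref{obs:pieces}(2), a coordinate $z$ with $s_z=s$ discards at most $5\sum_{s'<s}W_{s'}\le10W_s/\Gamma$ steps. Such a coordinate is flagged by one of the at most $2mT_s/W_s$ pieces of group $s$. By Lemma~\ref{lem:flag}, the total loss is at most
\[
\sum_s\frac{2mT_s}{W_s}\cdot mc\cdot\frac{10W_s}{\Gamma}=\frac T{10}.
\]
\item It is discarded by rule (b). Each of at most $T/B$ multiples of $B$ discards at most $5\sum_sW_s\le10W_m$ steps, for a total of at most $T/10$.
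\end{itemize}
These losses sum to less than $T/2$. If step $t$ belongs to a lane, then $t-1$ lies in the block of that lane, so a lane has at most $B$ steps.

Finally, fix an integer $x$, and let $n_h$ pieces with core $h$ cover it. Observation~\ref{obs:pieces} gives $\sum_hn_h\le10m^2$. Only lanes of the block containing $x$ can cover $x$. If a track covers $x$, then so does every earlier track of the same block and core. Hence at most $\lceil n_h/m\rceil$ lanes with core $h$ cover $x$, and $\sum_h\lceil n_h/m\rceil\le11m$.
\end{proof}

For a lane $\lambda$ and an integer $x$, let $Y(\lambda,x)$ be the set of threads that have a step $t\in\lambda$ with $t^-\le x<t$. These are the threads in which a prediction of $\lambda$ is pending after $x$ steps.

\begin{lem}\label{lem:pending}
If no piece with end at most $x$ flags $z$, then $\mu_{z,v}(Y(\lambda,x))\le5$ for every lane $\lambda$ and every $v\in[c]$.
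\end{lem}
\begin{proof}
Among three intervals with a common point, one lies in the union of the other two. By minimality, at most two pieces of a track cover $x$, so at most $2m$ pieces of $\lambda$ do. By Observation~\ref{obs:pieces}(3), their thread sets together contain $Y(\lambda,x)$. Those that do not flag $z$ contribute at most $2m\cdot2/m=4$ to $\mu_{z,v}$.

Suppose that one of these pieces flags $z$, and let $[a,e)$ be its span. The hypothesis and the definition of $t_z$ give $a\le x<t_z\le e$. So the piece belongs to $\mathcal P_z$. It survived rule (a), and hence it belongs to group $s_z$. All such pieces therefore lie in one group, and one group contributes at most $1$ to $\mu_{z,v}$.
\end{proof}

We now bound the two costs on the constructed instance.

\begin{lem}\label{lem:alg}
The cost of the online algorithm is at least $\sqrt R\,TM/176$.
\end{lem}
\begin{proof}
Let $\theta_t$ be the time of the $t$-th record, with $\theta_0=0$. Fix a lane $\lambda$ of $\tau^*$. Every coflow named by a step $t\in\lambda$ is a member of link $(\tau^*,\lambda)$. Its unit flow on that link is sent during $[\theta_{t^-},\theta_t]$, because the coflow is not revealed before $\theta_{t^-}$. All these flows use the same core. By Observation~\ref{obs:pieces}(3), the number of steps of $\lambda$ is therefore at most
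\[
\sum_{x\text{ covered by }\lambda}(\theta_{x+1}-\theta_x).
\]
Summing over the lanes and using Lemma~\ref{lem:lanes} gives $T/2\le11m\,\theta_T$, that is, $\theta_T\ge M/44$. At least $T/(2c)$ heavy coflows complete after $\theta_T$. The cost is thus at least $RTM/(88c)$, and $c\le2\sqrt R$.
\end{proof}

\begin{lem}\label{lem:links}
For every link $p$, there is a set $Y_p$ of threads with the following properties.
\begin{enumerate}
\item For every $v\in[c]$, we have $\mu_{z^*,v}(Y_p)\le5$.
\item Outside the threads of $Y_p$, no key and at most $B$ leaves use link $p$.
\end{enumerate}
\end{lem}
\begin{proof}
For the private link of thread $u$, take $Y_p=\{u\}$. For $p=(\tau,\lambda)$, let $x$ be the length of the longest common prefix of $\tau$ and $\tau^*$, and take $Y_p=Y(\lambda,x)$. By Observation~\ref{obs:pieces}(4), the pieces of $\tau$ with end at most $x$ are pieces of $\tau^*$. None of them flags $z^*$, so Lemma~\ref{lem:pending} gives the first property.

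A member of $p$ is named by a step $t\in\lambda$ with $t^-\le x$. If $t>x$, its thread is in $Y_p$. If $t\le x$, the same step occurs in $\tau^*$, so the member is a leaf and has no descendants. Since $\lambda$ has at most $B$ steps, the second property follows.
\end{proof}

\begin{lem}\label{lem:keys}
The keys of any one class have a feasible coflow-level schedule of length $6M/(cm)$.
\end{lem}
\begin{proof}
Fix a class $v$. It has $n_s=W_s/c$ threads in group $s$, and $m$ divides $n_s$. Number these threads from $1$ to $n_s$, and number the cores modulo $m$. Assign the key at level $l$ of thread $j$ to core $l+j$, and give it the time window
\[
[(l-1)\Delta_s,\;l\Delta_s),\qquad\text{where }\Delta_s=6n_s/m .
\]
The windows respect the precedence constraints and end by time $D_s\Delta_s=6M/(cm)$. Their endpoints are integers. Any two are nested or disjoint, because $\Delta_{s+1}=\Gamma\Delta_s$.

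Fix a link $p$, a core $h$ and a window $J$ of group $s$. We count the unit flows on link $p$ of core $h$ whose windows lie inside $J$. Group $s$ contributes at most $n_s/m$, and higher groups contribute none. A thread of a group $s'<s$ has $n_s/n_{s'}$ consecutive levels with windows inside $J$. This number is a multiple of $m$, so exactly a $1/m$ fraction of these keys go to core $h$. By Lemma~\ref{lem:links}, the count is at most
\[
\frac{n_s}m+\sum_{s'<s}|Y_p\cap U_{s'}(z^*,v)|\,\frac{n_s}{m\,n_{s'}}\le\frac{n_s}m\bigl(1+\mu_{z^*,v}(Y_p)\bigr)\le|J| .
\]
On each link of each core, place the flows into unit time slots in order of non-decreasing window length. The count shows that every flow finds a free slot in its window.
\end{proof}

\begin{lem}\label{lem:optlb}
The optimal coflow-level cost is at most $60\,TM/m$.
\end{lem}
\begin{proof}
Run the $c$ schedules of Lemma~\ref{lem:keys} one after another, starting with class $v^*$. The at most $2T/c$ heavy coflows complete by time $6M/(cm)$, and all keys complete by time $6M/m$.

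All leaves are then ready. Assign the leaf at level $l$ of every thread to core $l$ modulo $m$. Averaging Lemma~\ref{lem:links}(1) over $v$ gives $\sum_s|Y_p\cap U_s|/W_s\le5$. Since $m$ divides $D_s$, the leaves put a load of at most
\[
B+\sum_s|Y_p\cap U_s|\frac{D_s}m\le B+\frac{5M}m=\frac{6M}m
\]
on link $p$ of any core. So all $4T$ coflows complete by time $12M/m$. As $R\le c^2$, the cost is at most
\[
4T\cdot\frac{12M}m+R\cdot\frac{2T}c\cdot\frac{6M}{cm}\le\frac{60\,TM}m. \qedhere
\]
\end{proof}

\begin{thm}\label{thm:main}
For all $m\ge1$ and $R\ge1$, every deterministic online algorithm for coflow-level scheduling has competitive ratio at least $m\sqrt R/10560$. This holds on TDWS instances with zero release times, unit flows and weights in $\{1,R\}$, whose DAG is an out-forest of depth $(2mR)^{O(m)}$ and whose number of ports depends only on $m$ and $R$. For $R=1$, the instances also satisfy TDW.
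\end{thm}
\begin{proof}
Divide the bound of Lemma~\ref{lem:alg} by that of Lemma~\ref{lem:optlb}. The depth is $D_1=100m\,\Gamma^{m-1}$.
\end{proof}

\section{The Approximation Ratio of the Primal-dual Algorithm}\label{sec:pd}
We return to the offline algorithms of~\cite{Chen23} and assume zero release times. Their ordering procedure can be described through \emph{residual weights}, which are the slacks of the dual constraints and start at $w_k$. For $q=n,\dots,1$, it does the following.
\begin{enumerate}
\item Find a port $p_q$ at which the unplaced coflows have the largest total load $\Lambda_q$.
\item Subtract $\beta_qL_{p_q,k}$ from the residual weight of each unplaced $k$, where $\beta_q$ is as large as possible without making one negative. A coflow that determines $\beta_q$ is the \emph{candidate}.
\item From the candidate, follow arcs through unplaced coflows until reaching one with no unplaced successor. Put that coflow in position $q$. If it is not the candidate, transfer its residual weight to the previous coflow on the walk.
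\end{enumerate}
Number the coflows by position. They are assigned to cores greedily, and each core serves its ready flows with this priority order. Once coflow $k$ is ready, it completes within $2\Lambda_k/m+d_k$ time at the flow level, and within $2\Lambda_k$ time at the coflow level. Summing along a path, as in Lemmas~3.3 and~4.3 of~\cite{Chen23}, gives respectively
\begin{equation}\label{eq:list}
C_k\le2\chi\Lambda_k/m+C_k^*\qquad\text{and}\qquad C_k\le2\chi\Lambda_k .
\end{equation}

\subsection{Analysis}
\begin{lem}\label{lem:pd}
Under TDWS, we have $\sum_kw_k\Lambda_k/m\le2\sqrt{\hat R}\,\OPT$.
\end{lem}
\begin{proof}
Let $\tilde w_k=\sum_{q\ge k}\beta_qL_{p_q,k}$. This equals $w_k$, plus the weight transferred to $k$, minus the weight transferred from $k$. Weight only moves to predecessors, so $\sum_k\tilde w_kC_k^*\le\OPT$. Observation~\ref{obs:opt}(1) gives $\sum_{k\le q}L_{p_q,k}C_k^*\ge\int_0^\infty(\Lambda_q-mt)^+dt=\Lambda_q^2/(2m)$. Therefore
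\begin{equation}\label{eq:dual}
\sum_q\beta_q\frac{\Lambda_q^2}{2m}\le\OPT .
\end{equation}
When position $k$ is filled, the candidate $k'\preceq k$ has residual weight zero and has given no weight away. By TDWS, $w_{k'}\le\sum_{q\ge k}\beta_qL_{p_q,k'}\le\tilde w_k$. Hence $w_k\le\hat R\tilde w_k$.

Let $\rho=\sqrt{\hat R}$. For every $q$, Observation~\ref{obs:opt}(1) also gives
\[
\sum_{k\le q}L_{p_q,k}\Bigl(\frac{\Lambda_q}m-\rho C_k^*\Bigr)^+=\rho\int_0^{\Lambda_q/(m\rho)}\sum_{k\le q:\,C_k^*\le t}L_{p_q,k}\,dt\le\frac{\Lambda_q^2}{2m\rho}.
\]
Since $\Lambda_k\le\Lambda_q$ for $k\le q$, this and~(\ref{eq:dual}) imply
\[
\sum_kw_k\frac{\Lambda_k}m\le\rho\,\OPT+\hat R\sum_k\tilde w_k\Bigl(\frac{\Lambda_k}m-\rho C_k^*\Bigr)^+\le\Bigl(\rho+\frac{\hat R}\rho\Bigr)\OPT. \qedhere
\]
\end{proof}

Combining Lemma~\ref{lem:pd} with~(\ref{eq:list}) proves the next theorem.

\begin{thm}\label{thm:pd}
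Under TDWS and with zero release times, the primal-dual algorithm has approximation ratio at most $4\sqrt{\hat R}\,\chi+1$ at the flow level and at most $4\sqrt{\hat R}\,m\chi$ at the coflow level.
\end{thm}

\begin{thm}\label{thm:pdlb}
For all $R\ge2$ and $\chi\ge3$, there is a one-core TDWS instance with zero release times, weight ratio $R$ and depth $\chi$ on which the primal-dual algorithm has ratio at least $(\chi-2)\sqrt R/20$.
\end{thm}
\begin{proof}
Let $q=\chi-2$, $c=\lceil\sqrt R\rceil$, $H=3q+1$ and $F=cH$. The instance has links $0,\dots,q$ and the following coflows.
\begin{itemize}
\item There are $F$ isolated \emph{fillers}, each with a unit flow on link $0$.
\item There is a path $g_1,\dots,g_q$, where $g_t$ has unit flows on links $0,\dots,t-1$.
\item Each $g_t$ has a child $b_t$, which has the flows of $g_t$ and a flow of size $F$ on link $t$.
\item There is a path $f_0,\dots,f_q$, where $f_0$ has the demands of $g_1$, and $f_t$ has those of $g_t$ for $t\ge1$.
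\item The coflow $f_q$ has $H$ \emph{heavy} children of weight $R$, each with unit flows on all links.
\end{itemize}
The other weights lie in $[1,2]$. They decrease strictly along the list consisting of the fillers, then $g_1,b_1,\dots,g_q,b_q$, then $f_q,\dots,f_0$, and $f_0$ has weight $1$. TDWS holds.

Link $0$ has the strictly largest load as long as no filler has been placed. Every coflow has load one there, so the subtractions lower all residual weights equally. The candidate is $f_0$ until it receives weight, which happens when $f_1$ is placed. Thus $f_1,\dots,f_q$ and the heavy coflows take the last positions. After that, $b_q,g_q,\dots,b_1,g_1$ are placed in this order from the back. The position of $f_0$ is irrelevant.

Both $b_t$ and $g_{t+1}$ become ready when $g_t$ completes, and $b_t$ has priority on link $t$. Hence $C_{g_{t+1}}\ge C_{g_t}+F$. By induction, $f_t$ becomes ready no earlier than $g_t$ and completes no earlier, since it has the same demands and lower priority. The heavy coflows must then wait for $b_q$ on link $q$, so they complete after time $qF$. The cost is at least $RHqF$.

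Another schedule sends $f_0,\dots,f_q$, then the heavy coflows, then $g_1,\dots,g_q$, and then all remaining coflows together. The heavy coflows complete by time $q+1+H\le2H$. The other $F+H\le2F$ coflows complete by time $(q+1)+H+q+(F+q)\le2F$. Thus $\OPT\le2RH^2+8F^2\le10F^2$, and the ratio is at least $Rq/(10c)\ge q\sqrt R/20$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}
Under topology-dependent workloads, the optimal deterministic competitive ratios are $\Theta(\sqrt R)$ for flow-level scheduling and $\Theta(m\sqrt R)$ for coflow-level scheduling, when the depth and the number of ports are unrestricted. The gap of $m$ between the two levels in~\cite{Chen23} is therefore unavoidable for deterministic online algorithms, whatever their computing power. The primal-dual algorithm is better than previously shown in its dependence on $R$, but its dependence on $\chi$ is real.

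Two questions remain. The adversary of Section~\ref{sec:lb} is adaptive, and for randomized coflow-level algorithms we have only the bounds $\Omega(\sqrt R)$ and $O(m\sqrt R)$. The construction also uses depth exponential in $m$, and we do not know the optimal ratio when the depth is polynomial in $m$.

\begin{thebibliography}{99}\small
\bibitem{ADPZ26} K. Agrawal, O. Druzgal, M. Prabhu and J. Zhao. Non-clairvoyant scheduling is hard even for trees. arXiv:2610.11006, 2026.
\bibitem{AKPY20} S. Ahmadi, S. Khuller, M. Purohit and S. Yang. On scheduling coflows. \emph{Algorithmica} 82, 2020.
\bibitem{AE02} Y. Azar and L. Epstein. On-line scheduling with precedence constraints. \emph{Discrete Applied Mathematics} 119, 2002.
\bibitem{CLT05} H.-L. Chan, T.-W. Lam and K.-K. To. Nonmigratory online deadline scheduling on multiprocessors. \emph{SIAM Journal on Computing} 34, 2005.
\bibitem{Chen22} C.-Y. Chen. Scheduling coflows with precedence constraints for minimizing the total weighted completion time in identical parallel networks. arXiv:2205.02474, 2022.
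\bibitem{Chen23} C.-Y. Chen. Efficient approximation algorithms for scheduling coflows with precedence constraints in identical parallel networks to minimize weighted completion time. arXiv:2307.04107, 2023.
\bibitem{Cher26} M. Cherniavskii, A. Fedorovich, M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov and A. Shekhovtsov. Improved approximations for coflow scheduling via iterated rounding and stable matchings. arXiv:2610.16068, 2026.
\bibitem{CS12} M. Chowdhury and I. Stoica. Coflow: A networking abstraction for cluster applications. \emph{HotNets}, 2012.
\bibitem{FLT04} U. Feige, L. Lov\'asz and P. Tetali. Approximating min sum set cover. \emph{Algorithmica} 40, 2004.
\bibitem{GGKS19} N. Garg, A. Gupta, A. Kumar and S. Singla. Non-clairvoyant precedence constrained scheduling. \emph{ICALP}, 2019.
\bibitem{GRT26} V. Guruswami, X. Ren and S. Tang. Inapproximability of unique-machine precedence scheduling for unit-length jobs. arXiv:2607.26590, 2026.
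\bibitem{IKKP15} S. Im, N. Kell, J. Kulkarni and D. Panigrahi. Tight bounds for online vector scheduling. \emph{FOCS}, 2015.
\bibitem{KR05} V. Kumar and A. Rudra. Approximation algorithms for wavelength assignment. \emph{FSTTCS}, 2005.
\bibitem{LLMS23} A. Lassota, A. Lindermayr, N. Megow and J. Schl\"oter. Minimalistic predictions to schedule jobs with online precedence constraints. arXiv:2301.12863, 2023.
\bibitem{QSZ15} Z. Qiu, C. Stein and Y. Zhong. Minimizing the total weighted completion time of coflows in datacenter networks. \emph{SPAA}, 2015.
\bibitem{SG18} M. Shafiee and J. Ghaderi. An improved bound for minimizing the total weighted completion time of coflows in datacenters. \emph{IEEE/ACM Transactions on Networking} 26, 2018.
\bibitem{SG21} M. Shafiee and J. Ghaderi. Scheduling coflows with dependency graph. arXiv:2012.11702, 2020.
\bibitem{Tian18} B. Tian, C. Tian, H. Dai and B. Wang. Scheduling coflows of multi-stage jobs to minimize the total weighted job completion time. \emph{INFOCOM}, 2018.
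\end{thebibliography}

\end{document}
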